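# Integer decomposition for nearly totally unimodular systems by rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix $A$ is *nearly totally unimodular* if $A=\tilde A+ca^\mathsf{T}$, where $c$ is an integer vector and $\tilde A$ together with the row $a^\mathsf{T}$ is totally unimodular. Gijswijt proved that for such a matrix and an integer vector $b$, the integer hull $P_{A,b}$ of $\{x\mid Ax\le b\}$ has the integer decomposition property. He also characterized the integer vectors in $kP_{A,b}$ by the feasibility of a linear system. We give a short, self-contained proof of this theorem. It uses one operation, rounding, and one induction.

When $\tilde A$, $a$ and $c$ are given, the same operation yields a polynomial-time decomposition algorithm that resembles Euclid's algorithm. For an $m\times n$ circular-ones matrix, it takes $O(n(n+m))$ arithmetic operations.

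**Keywords:** integer decomposition, totally unimodular, rounding, circular-ones matrix.

## 1 Introduction

Several colouring and scheduling problems ask for a way to write a given integer vector as a sum of few integer solutions of a system $Ax\le b$. Examples are colouring proper circular arc graphs, edge colouring nearly bipartite graphs, and scheduling packets for smart antennas. Gijswijt [8] observed that in these examples the matrix $A$ is *nearly totally unimodular*: it has the form $\tilde A+ca^\mathsf{T}$, with $c$ integer and $\binom{\tilde A}{a^\mathsf{T}}$ totally unimodular. He proved that for every such matrix and every integer vector $b$, the polyhedron

$$P_{A,b}:=\text{conv.hull}(\{x\in\mathbb Z^n\mid Ax\le b\}) \tag{1}$$

has the *integer decomposition property*. This means that for each positive integer $k$, all integer vectors in $kP_{A,b}$ are sums of $k$ integer vectors in $P_{A,b}$. Gijswijt and Regts [9] later showed that the distinct summands can be chosen affinely independent, using the theorem of [8] as an input. The theorem fails for the analogous perturbations of rank two (see [1]).

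In Section 2 we reprove the full theorem, including its algorithmic part. The argument in [8] has three stages, and each of them becomes simpler.

- To reduce to two consecutive values of $a^\mathsf{T}x$, the proof in [8] clears denominators, minimizes a sum of squares and applies an exchange argument. We intersect a line segment with two hyperplanes.
- To decompose, it identifies the sections of $P_{A,b}$ with totally unimodular polyhedra, finds an integer solution of an auxiliary totally unimodular system, and applies the theorem of Baum and Trotter [3] twice. We replace all of this by one short induction, based on the following symmetry: if $w+w'$ is integer, then rounding $w$ while keeping the sum fixed also rounds $w'$.
- To reach polynomial time, it uses an algorithmic version of Carathéodory's theorem, followed by a second phase for the remainder. We repeat a single step, a division with remainder.

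The structural theorem then rests only on Cramer's rule and the fact that a nonempty polytope has a vertex. In Section 3 we specialize the algorithm to circular-ones matrices.

The ingredients have a history, and our contribution is the shorter argument that combines them. The use of two consecutive values of $a^\mathsf{T}x$ is due to Gijswijt and is built into the statement of his theorem. Fixing the coordinate sum in circular-ones systems goes back to Bartholdi, Orlin and Ratliff [2], and the segment argument is familiar from split cuts (see [5]). The existence of roundings is a standard consequence of the work of Hoffman and Kruskal [10] (see also [7]). Our induction adapts that of Baum and Trotter; related splittings into two parts are studied by McDiarmid [11] and by Danilov and Koshevoy [6]. The algorithm is an explicit greedy decomposition of the kind discussed in the introduction of [9].

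## 2 Integer decomposition

Fix an $m\times n$ matrix $A=\tilde A+ca^\mathsf{T}$ as above and a vector $b\in\mathbb Z^m$. Call $a^\mathsf{T}w$ the *height* of $w\in\mathbb R^n$, and put

$$L:=\{w\in\mathbb R^n\mid Aw\le b,\ a^\mathsf{T}w\in\mathbb Z\}. \tag{2}$$

The sets $L$ and $P_{A,b}$ contain the same integer vectors.

Let $T$ be the totally unimodular matrix formed by the rows of $\tilde A$, the row $a^\mathsf{T}$ and the rows of the $n\times n$ identity matrix. Write $\|w\|$ for the largest absolute value of an entry of $Tw$. A *rounding* of $w$ is an integer vector $z$ with $\|z-w\|<1$.

**Proposition 1.** *Every $w\in\mathbb R^n$ has a rounding. If $w\in kL$ for a positive integer $k$, then each rounding of $w$ has the same height as $w$ and belongs to $kL$.*

*Proof.* The polytope

$$\{z\in\mathbb R^n\mid \lfloor Tw\rfloor\le Tz\le\lceil Tw\rceil\} \tag{3}$$

contains $w$, so it has a vertex. As $T$ is totally unimodular, this vertex is integer by Cramer's rule. Hence it is a rounding of $w$.

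Now let $z$ be any rounding of $w\in kL$. The integer $a^\mathsf{T}(z-w)$ has absolute value less than 1, so it is zero. Therefore $Az=Aw+\tilde A(z-w)<kb+\mathbf 1$ in every entry. Since $Az$ and $kb$ are integer, $Az\le kb$. $\qquad\square$

**Proposition 2.** *Let $u,v\in L$, and let $r,s$ be nonnegative integers. If $x=ru+sv$ is integer, then $x$ is a sum of $r+s$ integer vectors in $L$.*

*Proof.* We use induction on $r+s$, the case $r+s\le1$ being trivial. If $r+s\ge2$, we may assume $r,s\ge1$, since a multiple $kw$ can be written as $(k-1)w+w$. Let $y$ be a rounding of $ru$. Then $x-y$ is a rounding of $x-ru=sv$. By Proposition 1 we have $y\in rL$ and $x-y\in sL$. Now apply the induction hypothesis to $y$ and to $x-y$. $\qquad\square$

This gives the main theorem of [8].

**Theorem 1.** *Let $x\in\mathbb Z^n$, let $k$ be a positive integer, and let $q,r$ be the integers with $a^\mathsf{T}x=qk+r$ and $0\le r<k$. The following statements are equivalent:*

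**(i)** $x\in kP_{A,b}$;

**(ii)** *some $y\in\mathbb R^n$ satisfies*

$$Ay\le rb,\qquad A(x-y)\le(k-r)b,\qquad a^\mathsf{T}y=r(q+1); \tag{4}$$

**(iii)** *$x$ is a sum of $k$ integer vectors in $P_{A,b}$.*

*Consequently, $P_{A,b}$ has the integer decomposition property.*

*Proof.* By convexity, (iii) implies (i).

Assume (i). If $r=0$, then $y=0$ satisfies (4), so let $r>0$. The point $x/k$ has height strictly between $q$ and $q+1$, and it is a convex combination of integer vectors in $P_{A,b}$. Group these vectors into those of height at most $q$ and those of height at least $q+1$. Then $x/k$ lies on the segment joining the weighted averages of the two groups. This segment lies in $P_{A,b}$ and contains a point $u$ of height $q+1$ and a point $v$ of height $q$. A point of the segment is determined by its height, so $x/k=\frac rk u+\frac{k-r}{k}v$. Hence $y=ru$ satisfies (4), which proves (ii).

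Assume (ii). If $r>0$, then $u:=y/r$ and $v:=(x-y)/(k-r)$ have heights $q+1$ and $q$, and belong to $L$. If $r=0$, adding the two inequalities in (4) shows that $u:=v:=x/k$ belongs to $L$. In both cases $x=ru+(k-r)v$, and Proposition 2 gives (iii). $\qquad\square$

We turn to the algorithm. Since $k$ is written in binary, a decomposition is to be given as a list of vectors with multiplicities. The only outside result we need is the polynomiality of linear programming: in polynomial time one can solve a rational system of linear inequalities or detect its infeasibility, and one can find a vertex of a nonempty polytope given by such a system (see [12, Chapters 13 and 14]). In particular, by (3), a rational vector can be rounded in polynomial time.

**Theorem 2.** *Given $\tilde A$, $a$, $c$, $b$, a vector $x\in\mathbb Z^n$ and a positive integer $k$, one can decide in polynomial time whether $x\in kP_{A,b}$. If so, one can find in polynomial time integer vectors $x_1,\dots,x_l\in P_{A,b}$ and positive integers $n_1,\dots,n_l$ with*

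$$x=\sum_{i=1}^l n_ix_i,\qquad \sum_{i=1}^l n_i=k,\qquad l\le 2n+2. \tag{5}$$

*Proof.* Membership is decided by solving (4). Suppose that a solution exists. If $r=0$, then $x\in kL$. If $r>0$, rounding the solution splits $x$ into an integer vector in $rL$ and an integer vector in $(k-r)L$, as in the proof of Proposition 2. It therefore suffices to decompose an integer vector $y\in jL$, where $1\le j\le k$, using at most $n+1$ terms.

Take a rounding $z$ of $y/j$, and put

$$e:=y-jz,\qquad j':=\|e\|,\qquad y':=j'z+e. \tag{6}$$

Then $j'$ is an integer with $0\le j'<j$, and $y=(j-j')z+y'$. By Proposition 1, $z\in L$ and $a^\mathsf{T}e=0$. Output $z$ with multiplicity $j-j'$. If $j'=0$, then $y'=0$ and we stop. Otherwise we repeat the step with $(y',j')$ in place of $(y,j)$.

For this we need $y'\in j'L$. The height of $y'/j'$ is the integer $a^\mathsf{T}z$, so we only have to check that $Ae\le j'(b-Az)$. In a row where $b-Az$ is zero, this follows from $Ay\le jb$. In any other row $b-Az$ is at least 1, and it follows from $Ae=\tilde Ae\le j'\mathbf 1$.

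To count the steps, call a row $t^\mathsf{T}$ of $T$ *settled* if $t^\mathsf{T}y/j$ is an integer. Such a row has $t^\mathsf{T}e=0$, because $t^\mathsf{T}e$ is a multiple of $j$ and $\|e\|<j$. So it remains settled for $(y',j')$. A row with $|t^\mathsf{T}e|=j'>0$ becomes settled, and it is outside the span of the previously settled rows, as these all vanish on $e$. Thus the rank of the settled rows grows with each repetition, and there are at most $n+1$ steps. All numbers have polynomial size, since $j'<j$ and $\|y'/j'-y/j\|<1$. $\qquad\square$

## 3 Circular-ones matrices

A *circular-ones matrix* is a zero-one matrix in which the ones of every row are cyclically consecutive. For these matrices, rounding amounts to taking the integer parts of partial sums, and no general linear programming is needed. This gives a version of [8, Theorem 2]. We count arithmetic operations at unit cost, whereas [8] adds a term $\text{size}(x)$ for the divisions. The use of partial sums and shortest paths is as in [2, 8].

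**Theorem 3.** *If $A$ is an $m\times n$ circular-ones matrix up to the signs of its rows, then both tasks in Theorem 2 can be carried out with $O(n(n+m))$ arithmetic operations and comparisons on integers. At most $2n+1$ of these are divisions with remainder.*

*Proof.* Take $a=\mathbf 1$ and let $c$ be the last column of $A$. Up to sign, each row of $\tilde A=A-ca^\mathsf{T}$ is the characteristic vector of a possibly empty interval. Write $S_i(w):=w_1+\dots+w_i$ for $0\le i\le n$. Add to $T$ the rows representing $S_1,\dots,S_n$. Up to signs $T$ is still an interval matrix, hence totally unimodular, and Section 2 applies unchanged.

Every entry of $Tw$ has the form $S_i(w)-S_h(w)$. Hence $\|w\|$ can be computed with $O(n+m)$ operations, and the integer vector $z$ defined by

$$S_i(z)=\lfloor S_i(w)\rfloor\qquad(i=1,\dots,n) \tag{7}$$

is a rounding of $w$.

One division gives $q$ and $r$. After the substitution $Ay=\tilde Ay+r(q+1)c$, system (4) consists of $2m+2$ inequalities $S_i(y)-S_h(y)\le d$ with $d$ integer. The Bellman–Ford method [4] finds an integer solution, or shows that there is no real one, with $O(n(n+m))$ additions and comparisons.

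It remains to perform step (6) at most $2n+2$ times, at a cost of $O(n+m)$ operations each. For each of the at most two vectors to be decomposed, the first rounding takes $n$ divisions. Every later rounding is applied to a vector $z+e/j'$ with $z$ integer and $|S_i(e)|\le j'$ for all $i$, so the integer parts in (7) can be found by comparisons. $\qquad\square$
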